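# Exact Rates for Posterior Probabilities of Overall Rankings of Small Areas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian ranking of small areas attaches a posterior probability to every ordering, and these probabilities change when data on further areas arrive. For the Fay-Herriot model with $n$ areas, Chatterjee, Datta, Hou and Mandal bound the largest change by $O(n^{-1/2})$ almost surely. We find its exact rate for nested samples with bounded covariates, when the number of areas grows by at least a fixed fraction. If the covariates are distinct and polynomially separated, the change is exponentially small. It equals, up to a polynomial factor, the likelihood ratio for the absence of random effects. If the model variance is bounded away from zero, or if one conditions on the hyperparameters, the change is $e^{cn+o(n)}/n!$, and we identify $c$. The results cover unequal sampling variances, repeated covariates and every $\ell^q$ norm with $q>1$. For distinct covariates we also show that the most probable ranking is asymptotically that of the regression function.

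*Keywords:* Augustin information; Fay-Herriot model; hierarchical Bayes; large deviations; rank vector; small area estimation

## 1 Introduction

Public agencies rank regions by income, health and other indicators in order to decide where help is most needed. Samples within regions are often small, so a ranking should come with a statement of its uncertainty. A Bayesian analysis provides one through the posterior distribution of the rank vector. Because areas borrow strength from each other, this distribution also depends on areas that are not being ranked.

**Example 1.1 (Enlarging a survey).** Suppose that $n$ areas are ranked, and that the survey is then extended to $N>n$ areas. Let $P_n(\sigma)$ and $P_{n,N}(\sigma)$ be the posterior probabilities, before and after the extension, that the original areas have relative ranks $\sigma$. The largest revision is
$$\Delta_{n,N}=\max_\sigma|P_n(\sigma)-P_{n,N}(\sigma)|.$$
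Take the Fay-Herriot model with $N=2n$ and all sampling variances equal to the true model variance. With constants rounded, our results give the following almost sure rates.

| Setting | Largest revision |
|---|---|
| Hierarchical Bayes, a continuous covariate | $e^{-0.153n+o(n)}$ |
| Hierarchical Bayes, intercept only | $e^{0.847n+o(n)}/n!$ |
| Conditional on posterior draws of the hyperparameters, intercept only | $e^{0.790n+o(n)}/n!$ |

The bound previously available in all three settings is $O(n^{-1/2})$. ∎

That bound is the ranking assertion of Theorem 7.1 in Chatterjee, Datta, Hou and Mandal (2024), abbreviated CDHM below. We replace it by upper and lower bounds that match up to a factor $e^{o(n)}$, and up to a polynomial factor in the first setting. The lower bounds show that $\Delta_{n,N}$ has the same exponential order as $\max_\sigma P_n(\sigma)$. On this scale, the revision is small only because every individual ranking is improbable.

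Section 2 reviews earlier work. Section 3 describes the model and the quantities that enter the rates. Section 4 states and interprets the theorems, and Section 5 concludes. Technical assumptions and complete proofs are in the Supplement.

## 2 Probabilities of rankings: a review

Bayes and empirical Bayes estimation of individual ranks was studied by Laird and Louis (1989) and Shen and Louis (1998). Klein, Wright and Wieczorek (2020) and Mogstad et al. (2024) constructed confidence sets for the whole rank vector. These papers do not address the asymptotic size of the posterior probability of a single ranking.

### 2.1 The CDHM bound

CDHM order rank vectors by posterior weight and study these weights along a triangular array of Fay-Herriot models. Their argument conditions on the hyperparameters, imposes a positive floor on the model variance, and bounds the change in a rank probability by a Hellinger distance between normal laws. Their data analyses integrate over the hyperparameters with no floor. We treat the conditional posterior and the integrated posterior, the latter both with and without a floor on the support of the prior. We know of no earlier improvement of their bound.

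### 2.2 Related probabilistic ideas

Borga, Das, Mukherjee and Winkler (2022) proved a large deviation principle for permutations generated by independent points in the square. It is the closest probabilistic result to ours, but it concerns macroscopic sets of permutations. We need individual probabilities, mixtures over a variance that may vanish, and differences of such mixtures.

Our constants involve the Augustin information (Augustin, 1978; Csiszár, 1995; Nakiboğlu, 2019). To connect it with rankings we use several known devices. The upper bound compares with an exchangeable law, as in Hoeffding (1951), through the data processing inequality for Rényi divergence (van Erven and Harremoës, 2014). The lower bound uses the method of types (Csiszár, 1998) and the fixed point property of the Augustin mean. We also use the independence of orders on disjoint sets of indices, which is central in Turvey (2026). The versions we need are derived in the Supplement.

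It is well known that the joint density in a normal hierarchical model is unbounded as the variance component vanishes; see O'Hagan (1976) for a comparison of joint and marginal modes. Theorem 4.2 shows a related effect for the probabilities of a discrete parameter.

## 3 The Bayesian framework

### 3.1 Posterior laws of the rank vector

The model of Fay and Herriot (1979) is
$$Y_i\mid\theta_i\overset{ind}{\sim}N(\theta_i,D_i),\qquad \theta_i\mid\psi\overset{ind}{\sim}N(x_i^T\beta,A),\qquad \psi=(\beta,A),$$
with known $D_i$ and $x_i\in\mathbb R^p$. The data are generated under $\psi_0=(\beta_0,A_0)$ with $A_0>0$, and stage $n$ uses the first $n$ areas. The prior for $\psi$ is supported on $\Psi=\mathbb R^p\times[a,\infty)$, where $0\le a<A_0$. Write $L_n$ for the marginal likelihood at stage $n$, and $\Pi_n$ for the posterior of $\psi$, with density $\pi_n$.

Given the data and $\psi$ with $A>0$, the $\theta_i$ are independent $N(\nu_i,\gamma_i)$, where
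$$\nu_i=\frac{AY_i+D_ix_i^T\beta}{A+D_i},\qquad \gamma_i=\frac{AD_i}{A+D_i}.\tag{1}$$
Let $Q_{n,\psi}$ be the resulting law of the rank vector of $(\theta_1,\dots,\theta_n)$. Then
$$P_{n,N}=\int Q_{n,\psi}\,\Pi_N(d\psi),\qquad P_n=P_{n,n}.$$
We compare these mass functions in $\ell^q$ for $1<q\le\infty$, and write $r=1-1/q$ throughout. The quantity $\Delta_{n,N}$ corresponds to $q=\infty$ and $r=1$.

Assumption-A requires a bounded, nonsingular design whose empirical law converges to a law $F$. Assumption-B allows a class of positive, possibly improper priors that includes the prior of CDHM. Assumption-C is needed only when $a=0$, and concerns ties and near ties among the covariates.

### 3.2 Quantities that determine the rates

The average Kullback-Leibler divergence of the marginal model at $\psi$ from the truth is
$$K(\psi)=\frac12\int\left[\frac{A_0+D+\{x^T(\beta-\beta_0)\}^2}{A+D}-1-\log\frac{A_0+D}{A+D}\right]dF(x,D).$$
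Its minimum on the boundary $A=0$ is
$$K_0=K(\beta_0,0)=\frac12\int\left\{\frac{A_0}{D}-\log\Big(1+\frac{A_0}{D}\Big)\right\}dF>0 .$$

For $w=(\nu,\gamma)$ let $f_w$ be the $N(\nu,\gamma)$ density. For a law $G$ of $w$ define
$$\kappa_q(G)=\inf_g\int\log\|f_w\,g^{-r}\|_q\,dG(w).$$
Here $g$ ranges over positive probability densities on $\mathbb R$, and the norm is that of $L^q(\mathbb R)$, or the supremum if $q=\infty$. Hölder's inequality gives $\|f_wg^{-r}\|_q\ge1$. The ratio $\kappa_q/r$ is the Augustin information of order $q$. We write $\kappa_q(\psi)$ when $G$ is the law of the pair (1) under $(x,D)\sim F$ and $Y\mid x,D\sim N(x^T\beta_0,A_0+D)$.

Finally, let $M_n$ be the product of the factorials of the multiplicities of the distinct vectors among $x_1,\dots,x_n$, and let
$$H=\lim_n n^{-1}\log(n!/M_n)\in[0,\infty].$$
Distinct covariates give $M_n=1$ and $H=\infty$. If the covariates take finitely many values, $H$ is the entropy of their limiting frequencies.

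## 4 Exact rates and their interpretation

Put $\rho_q=\sup\{\kappa_q(\psi)-K(\psi):\psi\in\Psi,\ A>0\}$ and
$$b_n=\begin{cases}(n!)^{-r}e^{n\rho_q},&a>0,\\[2pt] M_n^{-r}e^{-nK_0},&a=0,\ H=\infty,\\[2pt] \max\{(n!)^{-r}e^{n\rho_q},\ M_n^{-r}e^{-nK_0}\},&a=0,\ H<\infty.\end{cases}$$
The constant $\rho_q$ is finite in the two cases where it appears.

**Theorem 4.1.** *Suppose that Assumptions A and B hold, and also Assumption-C if $a=0$. Almost surely, for every $q\in(1,\infty]$ and $\varepsilon>0$, each of*
$$\|P_n\|_q,\qquad \sup_{N>n}\|P_n-P_{n,N}\|_q,\qquad \inf_{N\ge(1+\varepsilon)n}\|P_n-P_{n,N}\|_q$$
*equals $b_ne^{o(n)}$.*

In particular, $\Delta_{n,N}$ is at most exponentially small, uniformly in $N>n$. The rate reflects a trade-off. Moving the hyperparameters to $\psi$ costs a factor $e^{-nK(\psi)}$, but may make some rankings much more likely. Near $A=0$, only the order among areas with equal covariates remains uncertain. For distinct covariates this boundary dominates, and the result can be sharpened.

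**Theorem 4.2.** *Suppose that Assumptions A and B hold with $a=0$, and that $\min_{i<j\le n}|x_i-x_j|\ge n^{-C}$ for some $C$ and all large $n$. Let*
$$T_n=\log\frac{\max_\psi L_n(\psi)}{\max_\beta L_n(\beta,0)}.$$
*Almost surely $T_n/n\to K_0$, and for every $q\in(1,\infty]$ and $\varepsilon>0$, uniformly in $N\ge(1+\varepsilon)n$,*
$$\|P_n-P_{n,N}\|_q=(1+o(1))\|P_n\|_q=\exp\{-T_n+O(\log n)\}.$$
*Moreover, almost surely, every maximizer of $P_n$ is the rank vector of some $\theta\in\mathbb R^n$ with $n^{-1}\sum_{i\le n}(\theta_i-x_i^T\beta_0)^2=o(1)$.*

The separation condition holds almost surely for independent, identically distributed covariates with one coordinate having a bounded density. Indeed, a gap below $n^{-4}$ then has probability $O(n^{-2})$.

The last assertion matters when rankings are ordered by their exact posterior probabilities. The top ranking asymptotically follows the regression function, although $A_0>0$ and the direct estimates are informative. Its probability is exponentially small, so this is not a criticism of marginal rank summaries.

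The next theorem treats the conditional probabilities used in the CDHM argument.

**Theorem 4.3.** *Suppose that Assumptions A and B hold, and let $q\in(1,\infty]$. Almost surely, for all sequences $\psi_n,\psi_n'\to\psi_0$,*
$$\|Q_{n,\psi_n}-Q_{n,\psi_n'}\|_q\le(n!)^{-r}\exp\{n\kappa_q(\psi_0)+o(n)\}.\tag{2}$$
*Let $N(n)>n$ be any sequence. If, given the data, $\psi_n$ and $\psi_n'$ are independent draws from $\Pi_n$ and $\Pi_{N(n)}$, then almost surely both converge to $\psi_0$ and (2) holds with equality.*

In the balanced model the constants have closed forms.

**Proposition 4.1.** *Let $x_i\equiv1$ and $D_i\equiv D$, and define $\lambda>0$ by $2\sinh\lambda=(A_0/D)^{1/2}$. Then*
$$\kappa_\infty(\psi_0)=\lambda+\tfrac12(1-e^{-2\lambda}),\qquad \rho_\infty=\tfrac12+\tfrac12\log(1+A_0/D).$$
*Hence, under Assumption-B, almost surely $\Delta_{n,N}=\{e(1+A_0/D)\}^{n/2}e^{o(n)}/n!$ for $N\ge(1+\varepsilon)n$.*

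As in the CDHM proof, we rank the first $n$ areas among themselves. Keeping their ranks among all $N$ areas instead replaces $P_{n,N}(\sigma)$ by a smaller number. Theorems 4.1 and 4.2 remain valid, since our lower bounds hold for the positive part of $P_n-P_{n,N}$.

## 5 Summary and conclusions

Enlarging a survey changes the posterior probability of an overall ranking by an exponentially or factorially small amount. The exact rate depends on ties among the covariates and on whether the prior allows a vanishing model variance.

Our design assumptions are more specific than those of CDHM, since exact constants require a limiting design. The factorial upper bound needs less. By (S.5) below, conditional rank probabilities are at most $C^n/n!$ in any triangular array in which the $\gamma_i$ are bounded above and away from zero and $n^{-1}\sum\nu_i^2$ is bounded. We have not considered the Wasserstein assertions of CDHM. Nor have we treated total variation ($q=1$), or lower bounds for the integrated posterior when $N/n\to1$.

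---

# Supplementary Materials

## S.1 Assumptions and notation

**Assumption-A.** The $x_i$ are bounded and $0<D_-\le D_i\le D_+<\infty$. The empirical law of $(x_i,D_i)_{i\le n}$ converges weakly to $F$, and $\int xx^TdF$ is positive definite.

**Assumption-B.** There are a bounded, continuous, positive function $h$ on $\Psi$ and a constant $C$ such that the prior density at every stage lies between $h/C$ and $Ch$.

The CDHM prior $(\bar D+A)^{-1/2}$ satisfies this with $a=0$ and $h=(1+A)^{-1/2}$.

**Assumption-C.** The limit $H\in[0,\infty]$ exists. Also $\log s_n=o(n)$, where $s_n$ is the minimum of $1$ and the nonzero distances $|x_i-x_j|$, $i,j\le n$.

Write $Y_i=x_i^T\beta_0+(A_0+D_i)^{1/2}Z_i$ with independent standard normal $Z_i$. By the strong law, almost surely the empirical law of $(x_i,D_i,Z_i)$ converges to $F\otimes N(0,1)$ and $n^{-1}\sum Y_i^4$ is bounded. Statements below that involve the data hold almost surely for all large $n$. Positive constants $c,C$ may change from line to line, but never depend on $n$, $N$ or the ranking. Put
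$$U_n=\{\psi:|\psi-\psi_0|\le n^{-1/5}\}.$$
For a probability mass function $P$ and a nonempty set $\mathcal S$, we repeatedly use
$$|\mathcal S|^{-r}P(\mathcal S)\le\|P\|_q\le\|P\|_\infty^r .\tag{S.1}$$

## S.2 The posterior of the hyperparameters

The formula for $K$ gives
$$K(\psi)\ge c\left[\frac{|\beta-\beta_0|^2}{1+A}+\min\{(A-A_0)^2,\log(2+A)\}\right].$$
Thus $K$ has compact sublevel sets, $K\ge cn^{-2/5}$ outside $U_n$, and $\int e^{-n_0K}d\psi<\infty$ for some $n_0$.

**Lemma S.1.** *Uniformly in $\psi\in\Psi$, as $N\to\infty$,*
$$\log\{L_N(\psi)/L_N(\psi_0)\}=-(1+o(1))NK(\psi)+O(N^{0.55}),\tag{S.2}$$
*and $\log\{\pi_N(\psi)/h(\psi)\}$ has the same expansion. Uniformly in $\psi\notin U_n$,*
$$\sup_{N\ge n}\pi_N(\psi)\le Ce^{-(1-o(1))nK(\psi)},\qquad \sup_{N\ge(1+\varepsilon)n}\frac{\pi_N(\psi)}{\pi_n(\psi)}=o(1).\tag{S.3}$$

**Proof.** Define $K_N$ as $K$, with the empirical design law in place of $F$. The left side of (S.2) equals
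$$-NK_N(\psi)+\frac12\sum_{i\le N}(Z_i^2-1)\frac{A-A_0}{A+D_i}+\frac{(\beta-\beta_0)^T}{1+A}\sum_{i\le N}Z_ix_i\frac{(1+A)(A_0+D_i)^{1/2}}{A+D_i}.$$
The coefficients in both sums are uniformly bounded Lipschitz functions of $1/(1+A)\in[0,1]$. Apply Bernstein's inequality on a grid of mesh $1/N$, and then the Borel-Cantelli lemma. Both sums are $O(N^{0.55})$ uniformly in $A$, so the last two terms are $O(N^{0.55})(1+K(\psi))$.

We next show that $K_N/K\to1$ uniformly over $\psi\ne\psi_0$. Let $k(A,D)$ be the integrand of $K$ at $\beta=\beta_0$. The ratio $k(A,D)/k(A,D_-)$ extends to a positive continuous function on the compact set $[0,\infty]\times[D_-,D_+]$, and so does $(1+A)/(A+D)$. Hence the empirical averages of the first ratio and of $xx^T(1+A)/(A+D)$ converge uniformly in $A$. Their limits are uniformly positive and uniformly positive definite, respectively. This proves the claim and (S.2).

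By (S.2), the integral of $hL_N/L_N(\psi_0)$ is at most $e^{O(N^{0.55})}$. Restricting it to $|\psi-\psi_0|\le1/N$ gives a lower bound of the same form. The expansion for $\pi_N$ follows.

If $N\ge n$ and $\psi\notin U_n$, then $NK(\psi)\ge cN^{0.6}$. The error term is then absorbed, so $\pi_N=he^{-(1+o(1))NK}$. This implies (S.3). ∎

## S.3 The conditional law of the ranks

Let $Q$ be the law of the ranks of $n$ independent variables with densities $f_i$, and let $g$ be a positive density. The cone of vectors with ranks $\sigma$ has mass $1/n!$ under $g^{\otimes n}$. Hölder's inequality therefore bounds $Q(\sigma)$ by $(n!)^{-r}$ times the $L^q$ norm of $\prod_if_i(t_i)g(t_i)^{-r}$ on that cone. Taking the $\ell^q$ norm over the disjoint cones gives
$$(n!)^r\|Q\|_q\le\prod_{i\le n}\|f_ig^{-r}\|_q.\tag{S.4}$$
Let $g_0$ be the standard Cauchy density. For normal $f_i$ with $\gamma_i\le D_+$, the choice $g=g_0$ yields
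$$n!\,\|Q\|_\infty\le\prod_{i\le n}C\gamma_i^{-1/2}(1+\nu_i^2).\tag{S.5}$$

**Lemma S.2.**

*(a) For all $\psi$ with $A>0$, $\ n!\|Q_{n,\psi}\|_\infty\le\{C(1+A^{-1/2})(1+K(\psi))\}^n$.*

*(b) If $0<A\le\delta\le1$, then $M_n\|Q_{n,\psi}\|_\infty\le\exp\{C\delta^{1/2}n(1+K(\psi))\}$, with $C$ independent of $\delta$.*

*(c) Let $E$ be the event that a specified subset of $\theta_1,\dots,\theta_n$ appears in a specified order. On any compact subset of $\mathbb R^p\times(0,\infty)$, the function $\log Q_{n,\psi}(E)$ is $Cn$-Lipschitz. In the coordinates $\eta=(\beta/A,1/A)$, the function $\log Q_{n,\psi}(E)+Cn|\eta|^2$ is convex on a fixed neighborhood of the true value. The constants do not depend on $E$.*

**Proof.** (a) We have $\gamma_i^{-1}=A^{-1}+D_i^{-1}$ and $\nu_i^2\le2Y_i^2+C(1+K(\psi))$. Use (S.5) and the arithmetic-geometric mean inequality.

(b) A ranking determines the order within each group of equal covariates, and these orders are independent. In a group with regression mean $\mu$, apply (S.4) with $q=\infty$ and $g$ the $N(\mu,S)$ density, where $S=(1+\delta^{1/2})A$. Since $S-\gamma_i\ge\delta^{1/2}A$ and $|\nu_i-\mu|\le A|Y_i-\mu|/D_i$,
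$$\log\sup_t\frac{f_i(t)}{g(t)}=\frac12\log\frac S{\gamma_i}+\frac{(\nu_i-\mu)^2}{2(S-\gamma_i)}\le C\delta^{1/2}\{1+(Y_i-\mu)^2\}.$$
Now sum over $i$, using $n^{-1}\sum(Y_i-x_i^T\beta)^2\le C(1+K(\psi))$ for $A\le1$.

(c) Write $\eta=(\eta_1,\eta_2)$. The conditional density of $\theta_i$ is
$$\exp\{t(Y_i/D_i+x_i^T\eta_1)-t^2(D_i^{-1}+\eta_2)/2-\Lambda_i(\eta)\}.$$
On compact sets, the normalizer $\Lambda_i$ and its first two derivatives are bounded by $C(1+Y_i^2)$. If $I$ is the specified subset, then
$$u(\eta)=\log\{|I|!\,Q_{n,\psi}(E)\}+\sum_{i\in I}\Lambda_i(\eta)$$
is the logarithm of a Laplace transform, and so is convex.

On compact sets we also have $|u|\le Cn$. The upper bound follows from (S.5), applied to $I$. The lower bound follows by restricting all $\theta_i$, $i\in I$, to $[0,1]$, where their densities are at least $e^{-C(1+Y_i^2)}$. A convex function bounded by $Cn$ on a fixed neighborhood of a compact convex set is $O(n)$-Lipschitz on that set. Subtracting $\sum\Lambda_i$ proves both claims. ∎

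**Proposition S.1.** *Suppose that the empirical law of $w_i=(\nu_i,\gamma_i)$, $i\le n$, converges weakly to $G$, that the $\gamma_i$ lie in a compact subset of $(0,\infty)$, and that $n^{-1}\sum\nu_i^4$ is bounded. The law $Q_n$ of the ranks of independent variables with densities $f_{w_i}$ satisfies*
$$n^{-1}\log\{(n!)^r\|Q_n\|_q\}\to\kappa_q(G).$$

**Proof.** The hypotheses imply convergence of the empirical average of any continuous function of $w$ that is $O(1+\nu^2)$.

*Upper bound.* Given $g$ and $\zeta\in(0,1)$, put $\tilde g=(1-\zeta)g+\zeta g_0$. Since $1/\tilde g(t)\le C(1+t^2)$, the function $\log\|f_w\tilde g^{-r}\|_q$ is continuous in $w$ and lies between $0$ and $C+\log(1+\nu^2)$. It is also at most $\log\|f_wg^{-r}\|_q-\log(1-\zeta)$. Apply (S.4) with $\tilde g$, let $n\to\infty$ and then $\zeta\to0$, and take the infimum over $g$.

*A discrete lower bound.* Fix a positive integer $R$. Partition $\mathbb R$ into cells $I_1,\dots,I_J$, consisting of two half-lines and intervals of length $R^{-2}$ covering $[-R,R]$. Put $m_j(w)=\int_{I_j}f_w$, so that $|\log m_j(w)|\le C(1+\nu^2)$. For positive probability vectors $u$, define
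$$\kappa_q^R=\min_u\int\log\big\|(m_j(w)u_j^{-r})_j\big\|_q\,dG(w).$$
For each $j$ the objective is at least $\int\log m_j\,dG-r\log u_j$, so the minimum is attained. We claim that
$$\liminf_n n^{-1}\log\{(n!)^r\|Q_n\|_q\}\ge\kappa_q^R.\tag{S.6}$$

First let $q<\infty$, let $u$ be a minimizer, and set
$$V_j(w)=\frac{m_j(w)^qu_j^{1-q}}{\sum_lm_l(w)^qu_l^{1-q}}.$$
The Lagrange conditions say that $u_j^{-1}\int V_jdG$ does not depend on $j$. Hence $\int V_jdG=u_j$. Put
$$v=\int\sum_jV_j\log V_j\,dG,\qquad \ell=\int\sum_jV_j\log m_j\,dG.$$
Draw labels $j_i$ independently from $V(w_i)$. By Chebyshev's inequality there is a set $\mathcal C$ of label vectors, of probability tending to one, on which uniformly
$$n_j:=\#\{i:j_i=j\}=nu_j+o(n),$$
$$\sum_i\log V_{j_i}(w_i)=nv+o(n),\qquad\sum_i\log m_{j_i}(w_i)=n\ell+o(n).$$
In particular $|\mathcal C|=e^{-nv+o(n)}$.

The cell labels of the normal variables belong to $\mathcal C$ with probability $|\mathcal C|e^{n\ell+o(n)}$. Each label vector in $\mathcal C$ is compatible with
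$$\prod_jn_j!=n!\exp\Big\{n\sum_j u_j\log u_j+o(n)\Big\}$$
rankings. Apply (S.1) to the union of these sets of rankings. The left side of (S.6) is then at least
$$\ell-\frac vq-r\sum_ju_j\log u_j=\int\sum_jV_j\log\frac{m_ju_j^{-r}}{V_j^{1/q}}\,dG=\kappa_q^R .$$

To pass to $q=\infty$, note that the objective at the uniform vector is at most $\log J$. For all $q\ge2$, the minimizers therefore satisfy $u_j\ge c$ with $c$ independent of $q$. Thus $\kappa_q^R\ge\kappa_\infty^R+q^{-1}\log c$. By (S.1), $n!\|Q_n\|_\infty\ge\{(n!)^r\|Q_n\|_q\}^{1/r}$. Letting $n\to\infty$ and then $q\to\infty$ proves (S.6) for the supremum norm.

*Removing the discretization.* Let $u$ attain $\kappa_q^R$. Choose a density $\hat g$ equal to $u_j/|I_j|$ on each bounded cell, and put $g=(1-\zeta)\hat g+\zeta g_0$. On a bounded cell, $f_w\le e^{\omega_R}m_j(w)/|I_j|$, where $\omega_R=(R+|\nu|)/(\gamma R^2)$. Hence
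$$\|f_wg^{-r}\|_q\le\frac{e^{\omega_R}}{1-\zeta}\big\|(m_ju_j^{-r})_j\big\|_q+\tau_R,\qquad \tau_R=\|f_w(\zeta g_0)^{-r}1_{\{|t|>R\}}\|_q.$$
The discrete norm is at least one, by Hölder's inequality. Taking logarithms and integrating gives
$$\kappa_q(G)\le\kappa_q^R-\log(1-\zeta)+\int(\omega_R+\tau_R)\,dG.$$
For fixed $\zeta$, the integrand is at most $C(1+\nu^2)$ and tends to zero as $R\to\infty$. Let $R\to\infty$ and then $\zeta\to0$, and use (S.6). ∎

Proposition S.1 applies to (1) for every $\psi$ with $A>0$. Lemma S.2(c) supplies equicontinuity. Therefore $\kappa_q(\psi)$ is continuous, and
$$\|Q_{n,\psi}\|_q=(n!)^{-r}e^{n\kappa_q(\psi)+o(n)}\tag{S.7}$$
uniformly on compact subsets of $\mathbb R^p\times(0,\infty)$.

## S.4 Comparison of two stages

We must exclude cancellation between $P_n$ and $P_{n,N}$. The idea is to move a few areas so that the new ranking favors hyperparameters away from $\psi_0$. The larger sample gives such values less weight.

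Given $\psi$, the probability that $\theta_i>\theta_j$ is $\Phi(z_{ij}(\psi))$, where $\Phi$ is the standard normal distribution function and
$$z_{ij}=(\nu_i-\nu_j)/(\gamma_i+\gamma_j)^{1/2}.$$
Label each pair $\{2l-1,2l\}$ as $(i,j)$ with $D_i\ge D_j$, and put $B_i=D_i/(A+D_i)$. The coefficient of $Y_i$ in $z_{ij}$ is positive, and its logarithmic derivative in $A$ is
$$\frac{B_i}A-\frac{B_i^2+B_j^2}{2A(B_i+B_j)}\ge\frac{B_i}{2A}.$$
So there is a constant $C_0$ such that $\partial_Az_{ij}(\psi_0)\ge1$ whenever $|Y_j|\le1$ and $C_0\le Y_i\le C_0+1$. Call such a pair *good*. Pairs are good independently, with probabilities bounded away from zero. Hence the first $n$ areas eventually contain at least $cn$ good pairs.

**Lemma S.3.** *Uniformly in $N\ge(1+\varepsilon)n$,*
$$\|(P_n-P_{n,N})_+\|_q\ge e^{-o(n)}\|P_n\|_q.$$

**Proof.** Select $k=\lceil n^{0.95}\rceil$ good pairs among the first $n$ areas. Call two rankings equivalent if they order the other $n-2k$ areas in the same way. Each class has at most $n^{2k}=e^{o(n)}$ members. It is therefore enough to find, for every $\sigma$, an equivalent $\tilde\sigma$ such that
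$$P_n(\tilde\sigma)-P_{n,N}(\tilde\sigma)\ge e^{-o(n)}P_n(\sigma),\tag{S.8}$$
uniformly in $\sigma$ and $N$.

Suppose that $\log Q_{n,\psi}(E)$ is $Cn$-Lipschitz near $\psi_0$ for an event $E$. Splitting the integral at $U_n$ and using (S.3) gives
$$P_{n,N}(E)\le e^{Cn^{0.8}}Q_{n,\psi_0}(E)+\tfrac14P_n(E).\tag{S.9}$$
If $P_{n,N}(\sigma)\le P_n(\sigma)/2$, take $\tilde\sigma=\sigma$. Otherwise (S.9) gives
$$Q_{n,\psi_0}(\sigma)\ge\tfrac14e^{-Cn^{0.8}}P_n(\sigma).\tag{S.10}$$

Let $E_0$ be the class of $\sigma$. Let $E_+$ and $E_-$ be its subsets on which $\theta_i>\theta_j$, respectively $\theta_i<\theta_j$, for all selected pairs. By conditional independence,
$$Q_{n,\psi}(E_\pm)=Q_{n,\psi}(E_0)\prod_{(i,j)}\Phi(\pm z_{ij}(\psi)).\tag{S.11}$$
For good pairs, $\log\Phi(\pm z_{ij})$ and its first two derivatives are uniformly bounded near $\psi_0$. Thus $\log Q_{n,\psi}(E_\pm)$ is $Cn$-Lipschitz there, and
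$$Q_{n,\psi_0}(E_\pm)\ge e^{-Ck}Q_{n,\psi_0}(\sigma).\tag{S.12}$$

Put $\psi(t)=(\beta_0,(A_0^{-1}-t)^{-1})$. This is a straight line in the coordinates $\eta$, along which $A$ increases. By Lemma S.2(c), the symmetric second difference of $\log Q_{n,\psi(t)}(E_0)$ at zero is at least $-Cnt^2$. The logarithms of the two products in (S.11) have derivatives at $t=0$ that are at least $ck$ and at most $-ck$, respectively. Hence, for small $t>0$,
$$\log\frac{Q_{n,\psi(t)}(E_+)}{Q_{n,\psi_0}(E_+)}+\log\frac{Q_{n,\psi(-t)}(E_-)}{Q_{n,\psi_0}(E_-)}\ge2ckt-Cnt^2 .$$
Also $K(\psi(\pm t))\le Ct^2$. Take $t=c_1k/n$ with $c_1$ small. Then one of $(E_+,\psi(t))$ and $(E_-,\psi(-t))$, which we call $(E,\psi^*)$, satisfies
$$\log Q_{n,\psi^*}(E)-2nK(\psi^*)\ge\log Q_{n,\psi_0}(E)+cn^{0.9}.$$
Integrate over $|\psi-\psi^*|\le1/n$ and apply Lemma S.1. After reducing $c$, we obtain $P_n(E)\ge e^{cn^{0.9}}Q_{n,\psi_0}(E)$.

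Now (S.9) gives $P_{n,N}(E)\le P_n(E)/2$. Together with (S.12) and (S.10), this yields
$$P_n(E)-P_{n,N}(E)\ge\tfrac12Q_{n,\psi_0}(E)\ge\tfrac18e^{-Ck-Cn^{0.8}}P_n(\sigma).$$
Since $|E|\le n^{2k}$, some $\tilde\sigma\in E$ satisfies (S.8). ∎

## S.5 Proofs of theorems

**Proof of Theorem 4.1.** By Lemma S.3 and the triangle inequality, it suffices to prove
$$\sup_{N\ge n}\|P_{n,N}\|_q\le b_ne^{o(n)},\qquad \|P_n\|_q\ge b_ne^{-o(n)}.$$
Lemma S.2(a) and (S.7) give $\kappa_q\le\log\{C_\delta(1+K)\}$ for $A\ge\delta$. If $H<\infty$, part (b) gives $\kappa_q\le rH+C\delta^{1/2}(1+K)$ for $A\le\delta$. Taking $\delta$ small shows that $\rho_q$ is finite in the stated cases. Since $\rho_q\ge\kappa_q(\psi_0)\ge0$, we always have $b_n\ge(n!)^{-r}e^{-nK_0}$.

*Upper bound.* Minkowski's inequality and (S.3) give, for all $N\ge n$,
$$\|P_{n,N}\|_q\le\sup_{U_n}\|Q_{n,\psi}\|_q+C\int_\Psi\|Q_{n,\psi}\|_q\,e^{-(1-o(1))nK(\psi)}\,d\psi.$$
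Take $\delta=a$ if $a>0$, and otherwise fix a small $\delta<\min(1,A_0)$. Fix a large $K^*$, and split the integral into three regions.

On $\{A\ge\delta,\ K>K^*\}$, Lemma S.2(a) bounds the integrand by $(n!)^{-r}e^{-nK/4}$, provided $K^*$ is large enough in terms of $\delta$. This region contributes at most $C(n!)^{-r}e^{-nK^*/8}$, which is $O(b_n)$ when $K^*>8K_0$.

The set $\mathcal K=\{A\ge\delta,\ K\le K^*\}$ is compact and contains $\psi_0$. By (S.7), this region and the supremum over $U_n$ together contribute at most
$$(n!)^{-r}\exp\{n\max_{\mathcal K}(\kappa_q-K)+o(n)\}.$$
If $a>0$ or $H<\infty$, this is at most $b_ne^{o(n)}$ by the definition of $\rho_q$. If $a=0$ and $H=\infty$, it is $o(b_n)$, because $n!/M_n$ grows faster than any exponential.

The region $\{A<\delta\}$ occurs only when $a=0$. There $K\ge K(\beta_0,\delta)$, since $K(\beta_0,\cdot)$ decreases on $[0,A_0]$. By Lemma S.2(b), its contribution is at most
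$$M_n^{-r}\exp\big[n\{C\delta^{1/2}-(1-C\delta^{1/2})K(\beta_0,\delta)\}+o(n)\big].$$
The coefficient of $n$ tends to $-K_0$ as $\delta\to0$. This proves the upper bound.

*Lower bound from positive $A$.* Fix $\psi\in\Psi$ with $A>0$, and integrate over the points of $\Psi$ within $1/n$ of it. Lemmas S.1 and S.2(c) give
$$P_n(\sigma)\ge e^{-nK(\psi)-o(n)}Q_{n,\psi}(\sigma)$$
uniformly in $\sigma$. Apply (S.7) and optimize over $\psi$. This gives $\|P_n\|_q\ge(n!)^{-r}e^{n\rho_q-o(n)}$ whenever $\rho_q$ is finite.

*Lower bound from the boundary.* Let $a=0$ and $t_n=s_nn^{-4}$, and let $\beta^*$ lie in a fixed bounded set. Choose $\beta$ uniformly from the ball of radius $1/n$ about $\beta^*$. If $x_i\ne x_j$, the event $|(x_i-x_j)^T\beta|<t_n$ has probability at most $Cn^{-3}$. So the ball contains a point $\beta_1$ with $|(x_i-x_j)^T\beta_1|\ge t_n$ for all such $i,j\le n$.

Let $\mathcal S$ be the set of the $M_n$ rankings compatible with the values $x_i^T\beta_1$, and put
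$$W_n=\{|\beta-\beta_1|\le t_n/n,\ 0<A\le(t_n/n)^2\}.$$
For $\psi\in W_n$, formula (1) shows that the conditional mean of $\sum_{i\le n}(\theta_i-x_i^T\beta_1)^2$ is at most $Ct_n^2/n$. By Markov's inequality, all $|\theta_i-x_i^T\beta_1|$ are below $t_n/2$ with probability at least $1/2$. In that event the ranking is in $\mathcal S$. By (S.1),
$$\|P_n\|_q\ge\tfrac12M_n^{-r}\,\Pi_n(W_n).\tag{S.13}$$
Take $\beta^*=\beta_0$. The volume of $W_n$ is $c(t_n/n)^{p+2}=e^{-o(n)}$, so Lemma S.1 gives $\Pi_n(W_n)=e^{-nK_0+o(n)}$. ∎

**Proof of Theorem 4.2.** By (S.2), the maximizers of $L_n$ converge to $\psi_0$, the maximizer $\hat\beta$ of $L_n(\cdot,0)$ converges to $\beta_0$, and $T_n/n\to K_0$.

On compact subsets of $\Psi$, including those that meet $A=0$, the function $\log L_n$ is $Cn$-Lipschitz. Integrating over a ball of radius $1/n$ about a maximizer gives $\int hL_n\ge n^{-C}\max L_n$. Using (S.2) outside a fixed compact set gives $\int hL_n\le C\max L_n$. Therefore, uniformly on compact sets,
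$$\pi_n(\psi)=e^{O(\log n)}L_n(\psi)/\max L_n.\tag{S.14}$$
Apply (S.13) with $\beta^*=\hat\beta$. Now $M_n=1$, and $W_n$ has volume at least $n^{-C}$ and lies within $O(1/n)$ of $(\hat\beta,0)$. Thus $\|P_n\|_q\ge n^{-C}e^{-T_n}$.

For the reverse inequality put $\delta_n=(R/n)^2$, with $R$ a large constant. If $A>\delta_n$, Lemma S.2(a) and $n!\ge(n/e)^n$ give $\|Q_{n,\psi}\|_q\le\{C(1+K)/R\}^{rn}$. Lemma S.1 gives $\int(1+K)^nd\Pi_n\le C^n$. We can therefore choose $R$ so that
$$\int_{A>\delta_n}\|Q_{n,\psi}\|_q\,d\Pi_n\le e^{-n(K_0+1)}.\tag{S.15}$$
Lemma S.1 also gives $\Pi_n(K>K_0+2)\le e^{-n(K_0+1)}$. On the remaining set $\{A\le\delta_n,\ K\le K_0+2\}$, the Lipschitz bound gives $L_n(\beta,A)\le CL_n(\hat\beta,0)$. By (S.14), this set has posterior mass at most $n^Ce^{-T_n}$. Since $\|Q_{n,\psi}\|_q\le1$, we conclude that $\|P_n\|_q=e^{-T_n+O(\log n)}$.

For $N\ge(1+\varepsilon)n$, split at $U_n$ and use Lemma S.2(a) and (S.3). This gives
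$$\|P_{n,N}\|_q\le(C^n/n!)^r+o(1)\|P_n\|_q=o(\|P_n\|_q),$$
which proves the assertion about the difference.

Finally, let $\hat\sigma$ maximize $P_n$, and fix $\zeta>0$. Consider the posterior probability that $\theta$ has ranks $\hat\sigma$ and that
$$n^{-1}\sum_{i\le n}(\theta_i-x_i^T\beta_0)^2>\zeta.\tag{S.16}$$
Take $R$ as in (S.15) for $q=\infty$, and choose $\zeta'>0$ with $\zeta'\sup_i|x_i|\le\zeta^{1/2}/4$. There are three contributions.

- The region $A>\delta_n$ contributes at most $e^{-n(K_0+1)}$.
- The region $A\le\delta_n$, $|\beta-\beta_0|>\zeta'$ has posterior mass at most $e^{-n(K_0+c)}$, by Lemma S.1.
- In the remaining region $n^{-1}\sum(\nu_i-x_i^T\beta_0)^2\le\zeta/4$. So (S.16) requires a $\chi_n^2$ variable to exceed $n^3\zeta/(4R^2)$, which has probability at most $e^{-n^2}$.

The total is smaller than $P_n(\hat\sigma)=e^{-nK_0+o(n)}$. Hence some vector with ranks $\hat\sigma$ violates (S.16). As $\zeta$ was arbitrary, the last assertion follows. ∎

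**Proof of Theorem 4.3.** Inequality (2) follows from (S.7) and the continuity of $\kappa_q$. By (S.3), $\sup_{N\ge n}\Pi_N(U_n^c)\le Ce^{-cn^{0.6}}$. The Borel-Cantelli lemma shows that both posterior draws eventually lie in $U_n$.

Fix one good pair $(i,j)$ and put $\varphi=\Phi(z_{ij})$. Then $\partial_A\varphi\ge c$ on $U_n$. Given the data and $\psi_n'$, the set
$$\{\psi\in U_n:|\varphi(\psi)-\varphi(\psi_n')|\le e^{-n^{2/3}}\}$$
therefore has volume at most $Ce^{-n^{2/3}}$. Since $\pi_n\le e^{Cn^{0.55}}$, the posterior probabilities of these sets are summable. Hence eventually $|\varphi(\psi_n)-\varphi(\psi_n')|>e^{-n^{2/3}}$.

Write $Q,Q'$ for the two conditional laws. Given $\sigma$, let $E$ be the class of rankings that order the other $n-2$ areas as $\sigma$ does, and let $E_+=E\cap\{\theta_i>\theta_j\}$. Conditional independence gives
$$Q(E)\{\varphi(\psi_n)-\varphi(\psi_n')\}=(Q-Q')(E_+)-\varphi(\psi_n')(Q-Q')(E).$$
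Since $|E|\le n^2$, some $\tilde\sigma\in E$ satisfies
$$|Q(\tilde\sigma)-Q'(\tilde\sigma)|\ge e^{-n^{2/3}}Q(\sigma)/(2n^2).$$
The map $\sigma\mapsto\tilde\sigma$ is at most $n^2$-to-one. Thus $\|Q-Q'\|_q\ge e^{-o(n)}\|Q\|_q$, and (S.7) gives equality in (2). ∎

**Proof of Proposition 4.1.** We use the following criterion. Suppose that $t(w)$ maximizes $f_w/g$, and that $t(W)$ has density $g$ when $W\sim G$. Then $g$ attains $\kappa_\infty(G)$. Indeed, for any other density $\tilde g$, nonnegativity of the Kullback-Leibler divergence gives
$$\mathbb E\log\sup\frac{f_W}{\tilde g}\ge\mathbb E\log\frac{f_W(t(W))}{\tilde g(t(W))}\ge\mathbb E\log\frac{f_W(t(W))}{g(t(W))}=\mathbb E\log\sup\frac{f_W}g.$$

At $\psi_0$ we have $\nu\sim N(\beta_0,4\gamma\sinh^2\lambda)$. Take $g$ to be the $N(\beta_0,\gamma e^{2\lambda})$ density. The maximizer is $t(w)=\beta_0+(\nu-\beta_0)/(1-e^{-2\lambda})$, which has density $g$. Therefore
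$$\kappa_\infty(\psi_0)=\lambda+\frac{\mathbb E(\nu-\beta_0)^2}{2\gamma(e^{2\lambda}-1)}=\lambda+\frac{1-e^{-2\lambda}}2.$$

For general $\psi$, take $g=f_{(\beta,A)}$. Bayes' formula gives $f_w(t)/g(t)=f_{(t,D)}(Y)/f_{(\beta,A+D)}(Y)$, which is largest at $t=Y$. Hence
$$\kappa_\infty(\psi)\le-\tfrac12\log(2\pi D)-\mathbb E\log f_{(\beta,A+D)}(Y)=K(\psi)+\tfrac12+\tfrac12\log(1+A_0/D).$$
At $\psi=(\beta_0,A_0+D)$ the maximizer $Y$ has density $g$, so equality holds. This determines $\rho_\infty$. Here $M_n=n!$, $H=0$ and $s_n=1$, so Theorem 4.1 gives the formula for $\Delta_{n,N}$. ∎
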